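# Short prediction horizons for long averaging windows in economic MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for economic model predictive control (MPC) with transient average constraints and no terminal constraints need a prediction horizon $N$ of order at least $T^2$, where $T$ is the averaging window. We show that, for one average constraint, $N$ can be a vanishing fraction of $T$.

Consider a smooth nonlinear problem that is quadratically strictly dissipative at an interior steady-state with a positive multiplier, and whose linearization is controllable with the constrained output held at zero. Then $N$ of order $\sqrt T$ gives practical asymptotic stability and near-optimal average performance. The result is local, with a smallness threshold independent of $T$. It allows bounded time-varying terminal costs, and in this generality the order $\sqrt T$ is necessary.

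We also treat stable linear plants with an averaged scalar input that is bounded only from below, no state constraints and no terminal cost. If the cost is linear in the state and smooth and strongly convex in the input, the worst-case order is $\log T$, for all admissible initial conditions. For a nonsmooth cost, a horizon of order $T$ can be necessary.

## 1. Introduction

**Motivation.** A transient average constraint limits the mean of an output over every window of $T$ consecutive steps. Such windows can be long: a monthly emission limit sampled every five minutes has $T\approx 10^4$. Each decision stays in the constraint for $T$ steps, so one may expect that an economic MPC (EMPC) scheme has to look at least that far ahead. A shorter horizon carries a visible risk. The controller spends budget as it leaves the window, and so it may replay a cycle of high and low consumption forever. We ask how the horizon must grow with $T$ for such cycles to die out.

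**Related work.** Müller et al. (2014) introduced transient average constraints, using a terminal region and a terminal cost. The closest work is Rosenfelder et al. (2020), who removed the terminal conditions by extending Grüne (2013) and Grüne and Stieler (2014). Their performance and stability theorems require $N>(4T+1)(T-1)$. They rest on finding $T$ consecutive predicted steps near the steady-state, which is impossible for $N<T$. We know of no guarantee for their scheme in that range.

Several of our tools have precedents. Convex minorants and monotone prices are classical in production planning and storage control (Modigliani and Hohn, 1955; Cruise et al., 2014). Lemma 3 is an exponential sensitivity estimate, related to Damm et al. (2014), Shin et al. (2022) and Pal et al. (2026). Trélat (2020) found turnpike errors of order $1/N$ caused by accumulating states. Proposition 1 adapts Kruzhkov's doubling of variables, see Andrews and Clutterbuck (2009), and Section 6 uses order preservation in the spirit of Crandall and Tartar (1980).

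**Contribution.** Up to a bounded error per window, we show that a short-horizon closed loop smooths its own history like a one-sided diffusion on a ring of length $T$. Under the assumptions summarized in the abstract, we obtain three results.

- For nonlinear problems, $C_0\sqrt T\le N\le T/2$ and small initial data, the closed loop approaches the steady-state up to $O(T/N^2+N^{-1/2})$ (Theorem 1).
- For the linear class, the error is $O(T\theta^N+1/T)$ with $\theta<1$, from every admissible initial condition (Theorem 2).
- The term $T/N^2$ is attained with small time-varying terminal costs, and a term of the form $T\theta^N$ is attained with none (Theorem 3).

Our assumptions differ from those of Rosenfelder et al. (2020), who allow several constraints and nonsmooth data. Their nonlinear single-input example belongs to neither of our classes.

**Outline.** Section 2 states the problem. Sections 3 and 4 study open-loop solutions, and Section 5 the nonlinear closed loop. Section 6 treats linear plants, Section 7 gives lower bounds, and Section 8 concludes.

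**Notation.** Intervals of indices contain only integers. The constants $c,C>0$ may change from line to line. They depend only on the problem data and the bound $\bar V$ below, never on $N$, $T$ or the initial condition. "Small" means below a sufficiently small constant of this kind. In Sections 3–5, $N$ exceeds a sufficiently large one.

## 2. Preliminaries and problem setup

**Problem setup.** Consider $x(k+1)=f(z(k))$ with $z=(x,u)\in\mathbb Z\subset\mathbb R^n\times\mathbb R^m$, a stage cost $\ell$ and a scalar output $h(k):=h(z(k))$. We require

$$\sum_{i=k-T+1}^{k}h(i)\le0,\qquad k\ge0. \tag{1}$$

The extended state is $(x(k),H(k))$ with $H(k)=(h(k-T+1),\dots,h(k-1))$, and $H(0)$ is given. Define the cumulative output $y_k$, $k\ge1-T$, by $y_0=0$ and $y_{k+1}=y_k+h(k)$. Then (1) reads $y_{k+1}\le y_{k+1-T}$.

Let $2\le N\le T$. At time $k$, the history determines the *ceiling*

$$o_j=o_j(k):=y_{k+j-T}-y_k=-\sum_{i=j}^{T-1}H_i(k),\qquad j\in[1,N].$$

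The controller applies the first input of any minimizer of

$$\begin{aligned}\min\ &\sum_{j<N}\ell(z_j)+V_k(x_N)\\ \text{s.t. }&x_0=x(k),\quad x_{j+1}=f(z_j),\quad z_j\in\mathbb Z,\\ &Y_j:=\sum_{i<j}h(z_i)\le o_j,\quad j\in[1,N].\end{aligned}\tag{2}$$

The terminal costs $V_k$ are continuous with $|V_k|\le\bar V$ on $f(\mathbb Z)$, and otherwise arbitrary. For $V_k=0$ this is the scheme of Rosenfelder et al. (2020), with (1) imposed on every window that ends within the horizon.

**Assumption 1.** The set $\mathbb Z$ is compact and contains $0$ in its interior. The maps $f,\ell,h$ are continuous on $\mathbb Z$, are $C^2$ near $0$, and vanish at $0$.

**Assumption 2.** There are $\bar\lambda,c_0>0$ and a continuous function $\lambda:\mathbb R^n\to\mathbb R$, which is $C^2$ near $0$, such that

$$\tilde\ell(z):=\ell(z)+\bar\lambda h(z)+\lambda(x)-\lambda(f(z))\ge c_0|z|^2\quad\text{on }\mathbb Z.$$

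**Assumption 3.** We have $\partial_uh(0)\ne0$. In the linearization at $0$, every state can be reached from the origin in $n$ steps with the output held at zero.

Assumption 3 requires $m\ge2$, and then holds for generic linearizations. By superposition, the linearized map from $L\ge n$ inputs to the $L$ outputs and the final state is surjective. Note also that

$$\sum_{j<N}\ell(z_j)=\sum_{j<N}\tilde\ell(z_j)-\bar\lambda Y_N+\lambda(x_N)-\lambda(x_0). \tag{3}$$

**Definitions.** We measure initial conditions by the sets

$$\mathcal S_r:=\Big\{(x,H):\ |x|\le r,\ \max_i|H_i|\le r,\ -rN\le\sum_iH_i\le r\Big\}.$$

They contain all histories of $T$-periodic outputs with zero mean and amplitude $r$. The bound $-rN$ limits the unused budget, which the controller would spend within one horizon. On $\mathcal S_r$ we have $-r\le o_1\le rN$ and $|o_{j+1}-o_j|\le r$.

Define the stage Lagrangian

$$\mathcal L(z;\pi,p,p^+):=\tilde\ell(z)+\pi h(z)+p^{+\top}f(z)-p^\top x.$$

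Here $\pi$ is the deviation of the price of the output from $\bar\lambda$. An *$\varepsilon$-extremal* on $[a,b)$ is a small trajectory with small multipliers $\pi_a,\dots,\pi_{b-1}$ and $p_a,\dots,p_b$ such that $|\nabla_z\mathcal L(z_j;\pi_j,p_j,p_{j+1})|\le\varepsilon$ for all $j$. We write $h_j=h(z_j)$, and $\Delta$ denotes the difference of two extremals.

**Lemma 1.** Let Assumptions 1–3 hold.

(a) For two $\varepsilon$-extremals, a block $I$ of $n$ consecutive indices and $j\in I$,
$$|\Delta\pi_j|+|\Delta p_j|+|\Delta p_{j+1}|\le C\Big(\varepsilon+\sum_{i\in I}|\Delta z_i|\Big).$$
Here the multipliers of one of the two need not be small.

(b) For two $\varepsilon$-extremals and $g_j:=\Delta p_j^\top\Delta x_j$,
$$c|\Delta z_j|^2\le g_j-g_{j+1}-\Delta\pi_j\Delta h_j+C\varepsilon^2. \tag{4}$$

(c) For small $\pi$ there is a $C^1$ curve $(z^\pi,p^\pi)$ through $0$ with $f(z^\pi)=x^\pi$ and $\nabla_z\mathcal L(z^\pi;\pi,p^\pi,p^\pi)=0$. The function $\eta(\pi):=h(z^\pi)$ satisfies $-C\le\eta'\le-c$. On $\mathbb Z$,
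$$\tilde\ell^\pi(z):=\mathcal L(z;\pi,p^\pi,p^\pi)-\mathcal L(z^\pi;\pi,p^\pi,p^\pi)$$
lies between $c|z-z^\pi|^2$ and $C|z-z^\pi|^2$.

(d) Let $L\in[n,2n)$ and let $\pi,\varepsilon$ be small. Any states $x_0,x_L$ within $\varepsilon$ of $x^\pi$ and outputs $h_0,\dots,h_{L-1}$ within $\varepsilon$ of $\eta(\pi)$ are realized by a trajectory with $|z_j-z^\pi|\le C\varepsilon$. Moreover, the map from the inputs to the outputs and the final state is a submersion along every small trajectory of length at least $n$.

*Proof.* (a) On $I$, stationarity reads $\mathsf M(z)\mathsf m=-(\nabla\tilde\ell(z_j))_{j\in I}+O(\varepsilon)$, where $\mathsf m$ collects the multipliers. Suppose $\mathsf M(0)\mathsf m=0$. Then $\sum_I\pi_jh_j+p_{\rm end}^\top x_{\rm end}=0$ along all linearized trajectories that start at $0$. Surjectivity gives $\pi_j=0$ and $p_{\rm end}=0$, and the backward recursion for $p_j$ gives $\mathsf m=0$. Hence $\mathsf M(z)$ is uniformly injective for small $z$. Subtracting the two systems proves (a).

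(b) Since $Q:=\nabla^2\tilde\ell(0)\succ0$, the Lagrangians with small multipliers are uniformly strongly convex on a fixed ball. Each of the two therefore increases by at least $c|\Delta z_j|^2-\varepsilon|\Delta z_j|$ on passing from its own point to the other one. Adding these inequalities gives (4).

(c) Injectivity of $\mathsf M(0)$ on constant multipliers shows that the Jacobian of $f(z)-x$ at $0$ has full row rank, and that $\nabla h(0)$ is not in its row space. The implicit function theorem gives the curve, with tangent $\dot z\neq0$ at $\pi=0$ and $\eta'(0)=-\dot z^\top Q\dot z<0$. The bounds on $\tilde\ell^\pi$ follow from strong convexity and smoothness inside the ball. Outside it, they follow from Assumption 2, compactness and the uniform convergence $\tilde\ell^\pi\to\tilde\ell$.

(d) Apply the implicit function theorem to an invertible minor of the surjective linearized map, with the other input coordinates frozen at those of $u^\pi$. For longer trajectories, use blocks with lengths in $[n,2n)$. ∎

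## 3. Turnpike properties

This section shows that an open-loop solution follows the steady-states $z^\pi$ along a nonincreasing sequence of prices. Assumptions 1–3 are in force until the end of Section 5.

**Lemma 2.** For small $r$ and $(x,H)\in\mathcal S_r$, problem (2) has a minimizer. Every minimizer satisfies $Y_N\ge o_N-C$ and

$$|z_j|\le C\big(r+(N-j)^{-1/2}\big),\qquad j\in[0,N).$$

*Proof. Part I: A comparison trajectory.* Let $b\in[N/2,N]$, a level $Y'\le o_b$ and a state $x'$ be given. Suppose that $\rho\ge\max\{r,|Y'|/b,|x'|\}$ is small. Let $\bar Y$ be the greatest convex minorant of the sequence $(0,o_1,\dots,o_{b-1},Y')$, with slopes $\bar h_j$. The first slope is at least $\min\{-r,Y'/b\}$ and the last is at most $\max\{r,Y'/b\}$, so $|\bar h_j|\le\rho$.

The prices $\bar\pi_j:=\eta^{-1}(\bar h_j)$ are nonincreasing. The sequences $\bar\pi_j$, $\bar z_j:=z^{\bar\pi_j}$ and $p^{\bar\pi_j}$ have size and total variation at most $C\rho$. For any trajectory, summation by parts gives

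$$\begin{aligned}\sum_{j<b}\big(\tilde\ell(z_j)-\tilde\ell(\bar z_j)\big)={}&\sum_{j<b}\tilde\ell^{\bar\pi_j}(z_j)+\bar\pi_{b-1}(Y'-Y_b)\\&+\sum_{0<j<b}(\bar\pi_{j-1}-\bar\pi_j)(\bar Y_j-Y_j)+O\big(\rho\max_{j\le b}|x_j|\big).\end{aligned}\tag{5}$$

The last sum is nonnegative for feasible trajectories, because $\bar Y$ bends only where it touches the ceiling.

Split $[0,b)$ into blocks with lengths in $[n,2n)$. Prescribe the outputs $\bar h_j$, the end states $x$ and $x'$, and the states $\bar x_j$ at the inner block boundaries. Lemma 1(d) gives a feasible trajectory with $Y=\bar Y$ and $\sum_j|z_j-\bar z_j|\le C\rho$. For it, (5) is at most $C\rho^2$.

*Part II: The whole horizon.* Take $b=N$, $Y'=o_N$, $x'=0$ and $\rho=2r$. Then (2) is feasible, and a minimizer exists by compactness. By (3) and (5), every minimizer satisfies

$$c\sum_{j<N}|z_j-\bar z_j|^2+(\bar\lambda+\bar\pi_{N-1})(o_N-Y_N)\le C.$$

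This proves $Y_N\ge o_N-C$. It also shows that the mean of $|z_j|$ over any $M$ indices is at most $C(r+M^{-1/2})$.

*Part III: An initial segment.* Let $M\le N/2$ exceed a large constant. By Part II and $|h(z)|\le C|z|$, some $b\in[N-M,N)$ has $|x_b|,\,|Y_b|/b\le\rho:=C(r+M^{-1/2})$. Apply Part I with $Y'=Y_b$ and $x'=x_b$. The comparison trajectory can replace the first $b$ steps of the minimizer. By (3) and (5), $S:=\sum_{j<b}|z_j-\bar z_j|^2$ therefore obeys $cS\le C\rho^2+C\rho\sqrt S$. Hence $|z_j|\le C\rho$ for $j<N-M$.

Choose $M=\lfloor(N-j)/2\rfloor$. If this is below the required constant, the claim follows from compactness. ∎

Fix a small $r_1>0$ and a large constant $M_1$, and put $N':=N-M_1$. On $\mathcal S_{r_1}$, the first $N'$ steps of a minimizer are small. They minimize $\sum\tilde\ell$ under the ceiling with $x_{N'}$ and $Y_{N'}$ fixed. Lagrange multipliers exist by Lemma 1(d). They are small by Lemma 1(a), applied with the zero extremal.

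We thus obtain a $0$-extremal on $[0,b)$, with $b=N'$, such that

$$Y_j\le o_j,\qquad Y_b\ge o_b-C,\qquad \pi_{j-1}\ge\pi_j\ \text{ with equality unless }Y_j=o_j. \tag{6}$$

We call any $0$-extremal with (6) and $b\in[N/2,N]$ a *plan*.

**Lemma 3.** There is $\theta\in(0,1)$ such that every $\varepsilon$-extremal on $[a,b)$ with $b-a\ge n$ satisfies, for small $\pi$ and $k\in[a,b)$,

$$|z_k-z^\pi|\le C\Big(\varepsilon+\theta^{k-a}|x_a-x^\pi|+\theta^{b-k}+\sum_j\theta^{|j-k|}|\pi_j-\pi|\Big). \tag{7}$$

On intervals of any length,

$$\sum_k|h_k-\eta(\pi_k)|\le C\Big(1+\varepsilon(b-a)+\sum_j|\pi_{j+1}-\pi_j|\Big). \tag{8}$$

*Proof.* Compare with the constant extremal at $z^\pi$. By (4) and Young's inequality,

$$c|\Delta z_j|^2\le g_j-g_{j+1}+C(\varepsilon^2+|\Delta\pi_j|^2).$$

Multiply by $\sigma^{|j-k|}$ with $\sigma\in[1/2,1)$, and sum by parts. Let $S:=\sum_j\sigma^{|j-k|}|\Delta z_j|^2$. Adjacent weights differ by a relative amount of at most $2(1-\sigma)$. By Lemma 1(a), the interior terms $g_j$ therefore contribute at most $C(1-\sigma)S+C\varepsilon^2$.

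At the ends, use $|g_b|\le C$ and $|g_a|\le(1-\sigma)|\Delta p_a|^2+|\Delta x_a|^2/(1-\sigma)$, and bound $\Delta p_a$ by Lemma 1(a). For $\sigma$ close to one, the multiples of $S$ are absorbed on the left. Taking square roots gives (7) with $\theta=\sqrt\sigma$.

For (8), put $\pi=\pi_k$ in (7) and sum over $k$. The case $b-a<n$ is trivial. ∎

## 4. Sensitivity of the initial price

We next relate the initial price to the ceiling, and show that the far end of a plan affects it only by $O(1/N)$.

**Lemma 4.** (a) Every plan satisfies $j\eta(\pi_0)\le o_j+C$ for all $j\in[1,b]$, and $j\eta(\pi_0)\ge o_j-C$ for at least one such $j$.

(b) Two plans with the same initial state, length and ceiling satisfy $|\Delta\pi_0|+|\Delta p_0|\le C/N$.

*Proof.* (a) The sequence $\hat Y_j:=\sum_{i<j}\eta(\pi_i)$ is convex, and $|\hat Y_j-Y_j|\le C$ by (8). Hence $j\eta(\pi_0)\le\hat Y_j\le o_j+C$. By (6), $\hat Y_j\ge o_j-C$ at every kink and at $j=b$. At the first such index, $\hat Y_j=j\eta(\pi_0)$.

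(b) *Part I: The total deviation.* At $0$, at $b$ and at its own kinks, the sequence $\hat Y$ of either plan is at least that of the other minus $C$. Between these indices the former is affine and the latter convex. Hence $|\Delta Y_j|\le C$ for all $j$.

Put $E_j:=\sum_{i<j}|\Delta z_i|^2$ and $e_j:=(E_{j+n}-E_j)^{1/2}$. Lemma 1(a) gives $|\Delta\pi_j|+|\Delta p_j|\le Ce_j$, and (6) gives

$$(\Delta\pi_{i-1}-\Delta\pi_i)\Delta Y_i\ge0. \tag{9}$$

Summing (4) by parts, with $g_0=0$ and (9), yields

$$cE_j\le Ce_j^2-\Delta\pi_j\Delta Y_j,\qquad j\le b-n. \tag{10}$$

Thus $E_j\le Ce_j\le C$, and so $E_{j+n}\ge E_j+cE_j^2$. Whenever $E_j>0$, this implies $1/E_j-1/E_{j+n}\ge c$. Therefore $E_j\le C/N$ for $j\le b/2+n$.

*Part II: The deviation cannot decay.* We claim that $e_0\le Ce_j$ for $j\le b-n$. If $\Delta Y_j=0$, this follows from (10) and $e_0^2\le E_j+e_j^2$. Otherwise we may assume $\Delta Y_j>0$ by symmetry. Let $i<j$ be the last index with $\Delta Y_i\le0$. For $l\in(i,j]$, (9) and the Cauchy–Schwarz inequality give

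$$\Delta\pi_l\ge\Delta\pi_j\ge-Ce_j,\qquad 0<\Delta Y_l\le C\sqrt{(l-i)E_l}.$$

Inserting this into (10) gives $E_l\le Ce_l^2+C(l-i)e_j^2$. Hence $E_{j+n}\le C(j-i)e_j^2$, and for a constant $\vartheta<1$,

$$E_l\le\vartheta E_{l+n}+C(l-i)e_j^2,\qquad l\in(i,j].$$

Iterate from $l=i+n$ until $l$ first exceeds $j$. We obtain $e_0^2\le E_{i+n}\le Ce_j^2\sum_{t\ge1}t\vartheta^{t-1}$, which proves the claim.

Together, the two parts give $Ne_0^2\le C\sum_{j\le b/2}e_j^2\le C/N$. ∎

## 5. Stability and performance

We now reduce the closed loop to scalar inequalities and derive a smoothing estimate from them. For a sequence $w$ and $j\in[1,N]$, let

$$(\mathcal A_jw)_a:=\Big(1-\frac1j\Big)w_{a-1}+\frac1j\,w_{a-1+j-T}.$$

Modulo $T$, this is an average with mean position $a$ and variance $j-1$.

Let $\pi(k),p(k)$ be the initial multipliers of the plan at time $k$, and put $v_k:=\eta(\pi(k))$.

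**Lemma 5.** Suppose that the extended state lies in $\mathcal S_{r_1}$ at the times $0,\dots,k^*$.

(a) For $k\le k^*$, the closed loop up to time $k$, continued by the plan at time $k$, is a $(C/N)$-extremal. For $k<k^*$ we have $v_{k+1}\ge v_k-C/N$.

(b) Every interval $I\subseteq[0,k^*]$ with at most $N$ elements satisfies $\sum_{k\in I}|h(k)-v_k|\le C$.

(c) There are a constant $K>0$ and a sequence $w$ such that $w_a-y_a-Ka/T$ is bounded by $C$, vanishes for $a\le0$, and

$$\min_{j\in[1,N]}(\mathcal A_jw)_a\le w_a\le\min_{j\in[1,N]}\Big((\mathcal A_jw)_a+\frac{2K}j\Big),\qquad a\in[1,k^*+1]. \tag{11}$$

All constants are independent of $k^*$.

*Proof.* (a) Remove the first step of the plan at time $k$ and the last step of the plan at time $k+1$. The results are plans with the same initial state, length and ceiling. By Lemma 4(b), $\pi(k+1)$ and $p(k+1)$ are within $C/N$ of the values $\pi_1\le\pi(k)$ and $p_1$ planned at time $k$. Both claims follow.

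(b) The price is bounded and rises by at most $C/N$ per step. Its total variation on $I$ is thus at most $C$, and (8) applies.

(c) Put $\hat y_k=y_k$ for $k\le0$, and $\hat y_{k+1}=\hat y_k+v_k+(y_k-\hat y_k)/N$ for $k\ge0$. By (b),

$$|y_k-\hat y_k|\le\sum_{0\le i<k}(1-1/N)^{k-1-i}|h(i)-v_i|\le C.$$

The upper bound in Lemma 4(a) extends to $j\le N$, since $N-N'$ is constant. Hence, for a constant $K$, the quantity $j(\hat y_{k+1}-\hat y_k)-(\hat y_{k+j-T}-\hat y_k)$ is at most $K$ for all $j$ and at least $-K$ for some $j$. For $w_a:=\hat y_a+Ka/T$ this is (11). ∎

To state the smoothing estimate, let $G(t):=t(T-t)+N^2$ and

$$\Omega(d):=\begin{cases}G(d),&0<d<T,\\0,&d=0,\\G(d+T),&N-T\le d<0,\\2NT,&-T<d<N-T.\end{cases}$$

**Proposition 1.** Let $N\le T/2$. Let $w$ satisfy (11), with $w_a=y_a+Ka/T$ for $a\le0$ and an initial condition in $\mathcal S_r$. Then all $a,b\in[1-T,k^*+1]$ with $|a-b|<T$ satisfy

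$$w_a-w_b\le\Lambda_a\Omega(a-b),\qquad \Lambda_a:=\frac{4K}{N^2}+\frac{4r}T\mathrm e^{-\gamma a},\quad\gamma:=\frac{N^2}{8T^3}.$$

*Proof.* We use induction on $a+b$, always expanding the later index by (11). Put $d=a-b$. The case $d=0$ is trivial.

*Case 1: $a,b\le0$.* We may pass from one index to the other directly, or around the window using $-r\le y_{1-T}-y_0\le rN$. For $d>0$ this gives $y_a-y_b\le r\min\{d,T-d\}$. For $d<0$ and $t=d+T$ it gives $y_a-y_b\le r\min\{T-t,t+N\}$. Both bounds are at most $(4r/T)\Omega(d)$. Moreover, $Kd/T\le(4K/N^2)\Omega(d)$.

*Case 2: $a>b$ and $a\ge1$.* Use the upper bound in (11) with $j=\min\{N,T-d+1\}$. The new differences are $d-1$ and $d':=d-1+j-T\in[N-T,0]$. We have

$$\Big(1-\frac1j\Big)G(d-1)+\frac1jG(d-1+j)=G(d)-(j-1).$$

If $j=N$, then $j-1\ge N^2/(2j)$. Otherwise $d'=0$ and $\Omega(d')=G(T)-N^2$. In both cases,

$$\Big(1-\frac1j\Big)\Omega(d-1)+\frac1j\Omega(d')\le\Omega(d)-\frac{N^2}{2j}.$$

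Let $\Lambda_a':=\Lambda_a-4K/N^2$. Since $\gamma T\le1$, the weights at the two new indices exceed $\Lambda_a$ by at most $2\gamma\Lambda_a'$ and $2\gamma T\Lambda_a'$, respectively. With $\Omega\le T^2$, the induction hypothesis gives

$$w_a-w_b\le\Lambda_a\Omega(d)-\frac{\Lambda_aN^2}{2j}+\frac{4\gamma T^3\Lambda_a'}j+\frac{2K}j=\Lambda_a\Omega(d).$$

*Case 3: $b>a$ and $b\ge1$.* Use the lower bound in (11) for $w_b$. We cannot choose $j$ here, but the weight $\Lambda_a$ does not change. The new differences are $d+1$ and $d':=d+1-j+T$.

If $d\ge N-T$, then $d'\in[1,T-1]$. Concavity of $G$ gives $(1-1/j)\Omega(d+1)+\Omega(d')/j\le G(d+T)=\Omega(d)$.

If $d<N-T$, then $|d'|<N$. Both $\Omega(d+1)$ and $\Omega(d')$ are then at most $2NT=\Omega(d)$. ∎

**Theorem 1.** Let Assumptions 1–3 hold and let $\bar V\ge0$. There are $r_0,C_0,C>0$ with the following property. Let

$$C_0\sqrt T\le N\le T/2,\qquad r\le r_0,\qquad (x(0),H(0))\in\mathcal S_r.$$

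Then, for all terminal costs bounded by $\bar V$ and all choices of minimizers, (2) is recursively feasible, (1) holds, and

$$|z(k)|\le C\Big(\sqrt r\,\exp\Big(-\frac{kN^2}{16T^3}\Big)+\frac T{N^2}+\frac1{\sqrt N}\Big),\qquad k\ge0, \tag{12}$$

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{k<\tau}\ell(z(k))\le C\Big(\frac{T^2}{N^4}+\frac1N\Big). \tag{13}$$

*Proof.* Let $\beta_k$ be the bracket in (12). The hypotheses imply $N\ge2C_0^2$. Hence $N$ is as large, and $\beta_0\le1$ as small, as we wish when $C_0$ is large and $r_0\le r_1$ is small. Assume inductively that the extended state lies in $\mathcal S_{r_1}$ up to time $k$.

*Part I: Cumulative outputs.* For $a\ge k-T$ we have $\Lambda_aT\le C\beta_k$ and $1+\Lambda_aN^2\le CN\beta_k^2$. Proposition 1 therefore gives

$$|y_a-y_b|\le C\beta_k\big(|a-b|+N\beta_k\big) \tag{14}$$

for $a,b\in[k+1-T,k+1]$ with $|a-b|\le N$. Applied with $a-b=1-T$, it also bounds $o_1(k)$ and $o_1(k+1)$ by $CN\beta_k$. With (14), we get $o_j(k)\le CN\beta_k$ for all $j\le N$.

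*Part II: Prices.* Put $M=\lceil N\beta_k\rceil\le N$. If $k\ge M$, Lemma 5(a,b) gives

$$y_k-y_{k-M}\le Mv_k+CM^2/N+C,$$

and (14) yields $v_k\ge-C\beta_k$. If $k<M$, the same bound follows from $v_k\ge v_0-CM/N$. Indeed, $|v_0|\le C(r+N^{-1/2})$ by Lemmas 2 and 1(a), and $\gamma k\le1$.

In the plan at time $k$, the values $\eta(\pi_j)$ are nondecreasing and start at $v_k$. Their sum is at most $o_{N'}+C\le CN\beta_k$. Consequently $|\pi_j|\le C\beta_k$ for $j\le N'/2$. The same argument gives $|\pi(i)|\le C\beta_i$ for $i\le k$.

*Part III: States and inputs.* Apply (7) with $\pi=0$ to the extremal of Lemma 5(a):

$$|z(k)|\le C\Big(\frac1N+\theta^kr+\theta^{N'/2}+\sum_{i\le k}\theta^{k-i}\beta_i\Big)\le C\beta_k.$$

The last step uses $\beta_i\le\mathrm e^{\gamma(k-i)/2}\beta_k$ and $\gamma\le1/N$. This is (12).

It follows that $|x(k+1)|$, $|h(k)|$ and $o_1(k+1)/N$ are at most $C\beta_0$. Moreover, (1) gives $o_1(k+1)\ge h(k+1-T)\ge-r_1$. We fix $r_0$ and $C_0$ so that $C\beta_0\le r_1$. The next extended state then lies in $\mathcal S_{r_1}$. This closes the induction and, by Lemma 2, proves recursive feasibility.

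*Part IV: Performance.* The lower bound in (11) implies $w_a\ge\min_{i\le0}w_i$ for all $a$. Hence $\liminf_\tau y_\tau/\tau\ge-K/T$. Now (13) follows from (3) along the closed loop, from $\tilde\ell(z)\le C|z|^2$ and from (12). ∎

For any accuracy $\epsilon>0$ and all large $T$, the horizon $N=\lceil C_\epsilon\sqrt T\rceil$ thus gives $\limsup_k|z(k)|\le\epsilon$ from $\mathcal S_{r_0}$.

## 6. A logarithmic horizon for linear plants

When the state enters the cost linearly, the closed loop obeys an exact maximum principle. This section replaces Assumptions 1–3 by the following one.

**Assumption 4.** We have $f=Ax+Bu$ with $A$ Schur stable and $u$ scalar, $h=u$, and $\ell=\phi(u)+q^\top x$. The only pointwise constraint is $u\ge\underline u$, with $\underline u<0$. The function $\phi$ is $C^1$ and strongly convex, and $\phi'(0)+q^\top(I-A)^{-1}B<0$.

The last condition makes $0$ the optimal steady-state, with a positive multiplier.

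**Theorem 2.** Let Assumption 4 hold, let $V_k=0$, and let $\theta<1$ exceed the spectral radius of $A$. There is $C>0$ with the following property. For all $2\le N\le T$, all $x(0)$ and all histories with $H_i\ge\underline u$ and $\underline u+\sum_iH_i\le0$, problem (2) is recursively feasible and

$$\limsup_{k\to\infty}|z(k)|\le C\big(T\theta^N+1/T\big).$$

*Proof. Part I: The feedback.* The input $u_j\equiv\underline u$ is feasible, and the conditions on $H$ are preserved by (1). Up to a constant, the objective is $\sum_j(\phi(u_j)-R_ju_j)$, where

$$R_j=-\sum_{0\le i<N-1-j}q^\top A^iB,\qquad|R_j-R_0|\le C\theta^{N-j}.$$

Let $\psi(t)$ minimize $\phi(u)-tu$ over $u\ge\underline u$. The map $\psi$ is Lipschitz and nondecreasing, and strictly increasing where it exceeds $\underline u$.

The optimality conditions give $u_j=\psi(R_j-P_j)$ with prices $P_0\ge\dots\ge P_N=0$, where $P_{j-1}>P_j$ only if $Y_j=o_j$. We may cap the prices at a constant beyond which all inputs equal $\underline u$. Put $P(k):=P_0$ and $S_j(P):=\sum_{i<j}\psi(R_i-P)$. Then $u(k)=S_1(P(k))$ and

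$$S_j(P(k))\le o_j(k)\ \text{ for all }j,\quad\text{with equality for some }j\text{ if }P(k)>0. \tag{15}$$

*Part II: A strict comparison.* Let $s_a:=y_{a-T}-y_a\ge0$ be the slack. We claim that if $u(k)<u(k')$ and $s_{k+1}>0$, then

$$o_j(k')-o_j(k)>u(k')-u(k)\quad\text{for some }j\in[2,N]. \tag{16}$$

Indeed, $P(k)>P(k')\ge0$. Let $j$ be the first index with equality in (15) at time $k$. Then $j\ge2$ because $s_{k+1}>0$, and $\psi(R_{j-1}-P(k))>o_j(k)-o_{j-1}(k)\ge\underline u$. In $S_j(P(k'))-S_j(P(k))$, the first term is $u(k')-u(k)$, the last is positive, and the others are nonnegative. This proves (16).

With $k'=k-T$, for $k\ge T$, we obtain

$$s_{k+1}>s_k\ \Longrightarrow\ s_{k+1}<s_{k+j-T}\ \text{ for some }j\in[2,N]. \tag{17}$$

Hence $\max_{k-T<a\le k}s_a$ is nonincreasing, with some limit $\bar s\ge0$.

*Part III: Limit trajectories.* The sequences $u$ and $P$ are bounded. Consider any pointwise limit of their shifts by times tending to infinity. It is defined for all integer times and satisfies (15), hence also (16) and (17). Its slack has maximum $\bar s$ in every window. By (17), $s_{k+1}=\bar s$ forces $s_k=\bar s$, so $s\equiv\bar s$. Thus $u$ is $T$-periodic with mean $-\bar s/T$, and $o_j(k)=\bar s+\sum_{i<j}u(k+i)$.

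If $\bar s=0$, then (15) with $j=2$ gives $u(k+1)\ge\psi(R_1-P(k))\ge u(k)-C\theta^N$. Periodicity and zero mean imply $|u|\le CT\theta^N$.

If $\bar s>0$, then $u$ is constant. Otherwise, choose $k$ with $u(k)<u(k+1)=\max u$. Then (16) with $k'=k+1$ gives $u(k+j)>u(k+1)$, a contradiction. So $u\equiv-\bar s/T<0$. For $N$ above a constant we have $\psi(R_0)>0$, and hence $P(k)>0$. Equality in (15) then gives

$$\bar s=S_j(P(k))-jS_1(P(k))\le C\sum_i|R_i-R_0|\le C.$$

For the remaining $N$ we have $|u|\le|\underline u|\le CT\theta^N$.

This bounds $\limsup|u(k)|$, and stability of $A$ bounds $\limsup|x(k)|$. ∎

## 7. Examples and lower bounds

All lower bounds come from one family with a scalar state and inputs $(u,\xi)$:

$$x^+=\alpha x+u+\xi,\qquad h=u,\qquad \ell=\varphi(u)-u+\tfrac12\xi^2+\kappa(x^+-x). \tag{18}$$

We take $\alpha\in\{0,\frac12\}$ and $\mathbb Z=[-4,4]\times[-1,1]^2$, so the state constraint is redundant. If $\varphi(u)\ge u^2/2$, Assumption 2 holds with $\bar\lambda=1$, $\lambda(x)=\kappa x+x^2/16$ and $c_0=1/32$. Assumption 3 holds as well, and so does Assumption 1 when $\varphi=u^2/2$.

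**Theorem 3.** Let $r,\delta\in(0,\frac12]$ and $N\ge2$. In each of the following cases, the closed loop from some initial condition in $\mathcal S_r$ has a $T$-periodic input $u$ with $\max_k|u(k)|\ge\mu$.

(a) $\varphi=u^2/2$, $\alpha=\kappa=0$, $N\le T/2$, suitable terminal costs $V_k(x)=-c_kx$ with $0\le c_k\le\delta$, and
$$\mu=\min\{r/4,\ \delta T/(8N^2)\}.$$
The average cost is then at least $\mu^2/4$.

(b) $\varphi=u^2/2$, $\alpha=\frac12$, $\kappa=\frac14$, $N\le T$, no terminal cost, and $\mu=\min\{r,\ T2^{-N}/14\}$.

(c) $\varphi=|u|/2$, $\alpha=\frac12$, $\kappa=\frac14$, $N\le T-2$, no terminal cost, and $\mu=r$.

*Proof.* Take $x(0)=0$. Problem (2) separates in $u$ and $\xi$. For a feasible $u$, define

$$P_j:=1+(c_k-\kappa)\alpha^{N-1-j}-\varphi'(u_j)\quad(j<N),\qquad P_N:=0,$$

where $\varphi'$ is a subgradient, $0^0=1$, and $c_k=0$ in (b) and (c). By convexity, any other feasible input costs at least $\sum_{j=1}^N(P_{j-1}-P_j)(Y_j-Y_j')$ more. So $u$ is optimal if $P$ is nonincreasing and drops only where $Y_j=o_j$. It is the only minimizer if, in addition, $\varphi$ is strictly convex or $P$ is strictly decreasing.

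Let $\omega(k)$ be the sampled negative cosine of period $T$. It has zero mean, $\omega(0)=-1$ and $|\omega(k+1)-\omega(k)|\le7/T$. In each case we specify a periodic sequence $h$, use it as the history, and check that the controller continues it.

(a) Put $s=4\mu N^2/T$ and $h(k)=\mu\omega(k)-s/T$. Then $|h|\le r/2$ and $s\le rN/2$, so the initial condition lies in $\mathcal S_r$. We have

$$o_j(k)-jh(k)=s+\sum_{i<j}\big(h(k+i)-h(k)\big)\in[0,2s].$$

Choose $c_k:=o_N(k)-Nh(k)\in[0,\delta]$. The input with $u_j=h(k)$ for $j<N-1$ and $u_{N-1}=h(k)+c_k$ is feasible and has $Y_N=o_N$. Its prices equal $1-h(k)>0$ for all $j<N$, so it is optimal. The average cost is at least the mean of $h^2/2-h$, which is at least $\mu^2/4$.

(b) Put $h=\mu\omega$. The input $u_j=h(k+j)$ makes every constraint active, and $P_j=1-2^{j-N-1}-h(k+j)$. We have $P_{N-1}>0$, and $P_{j-1}-P_j\ge2^{-N-1}-7\mu/T\ge0$ for $0<j<N$.

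(c) Let $M=\lfloor(T-N)/2\rfloor$. Let one period of $h$ consist of $M$ values $-r$, then $M$ values $r$, then at least $N$ zeros. Take $u_j=h(k+j)$ again. Within a horizon, no value $r$ precedes a value $-r$. We can therefore choose $\varphi'(u_j)=-\frac12$ before the first value $r$, and $\frac12$ from there on. The prices are strictly decreasing, with $P_{N-1}\ge\frac14$. ∎

By (a), an accuracy $\epsilon<r/4$ that is robust to terminal costs of slope $\delta$ requires $N\ge\sqrt{\delta T/(8\epsilon)}$, among horizons $N\le T/2$. Part (a) also shows that the asymptotic errors in (12) and (13) have the optimal order for $N\le T^{2/3}$.

The proof of (b) is unchanged if $\xi$, the state constraint and the upper input bound are removed. The example then satisfies Assumption 4, so the logarithmic horizon in Theorem 2 is necessary. Part (c) shows that Theorem 1 fails if smoothness is dropped.

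## 8. Conclusion

The prediction horizon of a transient average constrained EMPC scheme need not cover the averaging window. Under Assumptions 1–3, a horizon of order $\sqrt T$ suffices locally. This order is exact if bounded time-varying terminal costs must be tolerated. Under Assumption 4 and without a terminal cost, the exact worst-case order is $\log T$.

For general smooth nonlinear problems with no terminal cost, we have only located the worst-case order between $\log T$ and $\sqrt T$. Several simultaneous average constraints also remain open, since our comparison arguments are scalar.
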